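\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}

\title{\bf A Short Proof of the Finite Horizon Optimal Control Theorem for Discrete-time Markov Jump Linear Systems with Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the finite horizon linear quadratic problem for a discrete-time Markov jump linear system with finitely many observed modes and a constant input delay. Han, Li and Zhang characterized its unique solvability by the positivity of matrices generated by a coupled difference Riccati equation, and gave the optimal controller, costate and cost. We give a short, self-contained proof of all four assertions. The idea is to subtract the squares of the partial sums of the feedback law from a quadratic terminal cost. One completion of the square then yields necessity, sufficiency and the controller, without a maximum principle or an augmented state. The weighting matrices need only be symmetric. Positivity is required at the modes that occur with positive probability. This is the original condition when all modes do, and at the other modes positivity is not necessary.
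\end{abstract}

\section{Introduction}

The linear quadratic problem for Markov jump linear systems (MJLSs) without delay is classical, and dynamic programming reduces it to coupled Riccati equations \cite{CWC86,CFM05}. Dynamic programming has also long been applied to linear systems with delays \cite{Art77}. For systems with input delay and multiplicative white noise, Zhang, Li, Xu and Fu \cite{ZLXF15} obtained a Riccati-type solution from a stochastic maximum principle, and indefinite weights were treated in \cite{NYZZ17}.

Han, Li and Zhang \cite[Theorem 1]{HLZ18} solved the problem for MJLSs with input delay. Their proof of necessity uses a maximum principle, four identities for an auxiliary family of matrices $\alpha$, and an induction that carries the positivity condition, the controller and the costate together. For sufficiency they refer to the argument of \cite{ZLXF15}. That argument is written out for related models with Markovian packet losses in \cite[Appendix B]{LHZ18} and \cite[Appendix A]{LLZ20}. It is a second long calculation, which completes the square in the increments of a value function built from the costate. One may instead append the delayed inputs to the state and apply the delay-free theory. This produces a larger Riccati equation, whose blocks must still be matched with the matrices of \cite{HLZ18}. In \cite[Appendix D]{HLZ19} the matching is done through the maximum principle.

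In this paper we prove the theorem of \cite{HLZ18} directly from its Riccati equation. We cut the cost off at time $k$ and add a terminal term made of a quadratic form in the state minus the squares of partial sums of the feedback law. When this cost is expanded in its last input, the three coefficients are exactly those defined by the Riccati equation. This one expansion proves both directions of the solvability criterion and gives the controller. The costate and the matrices $\alpha$ play no part in it, and the formulas containing them are verified afterwards.

The Riccati equation and the formulas for the controller, costate and cost are due to \cite{HLZ18}. Backward elimination and completion of the square are standard. Partial sums of the feedback law already occur in the costate formulas \cite[(23)]{LHZ18} and \cite[(25)]{LLZ20}, and our terminal term is another form of the kind of value function used in those papers. Our contribution is to write it through the squares of these sums, which removes the need for the maximum principle, the four identities and a separate sufficiency calculation.

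Section 2 states the problem. Section 3 contains the preparations and the theorem, Section 4 an example, and Section 5 the conclusion. The proofs are in the appendices and use no result from the cited papers.

Notations: $M'$ is the transpose of $M$, and $M>0$ means that $M$ is symmetric and positive definite. $\E$ denotes expectation and $\mathrm P$ probability. Relations between random variables hold almost surely. Empty sums are zero.

\section{Problem Statement}

Let $\theta(k)$, $k\ge0$, be a Markov chain on $\Theta=\{1,\dots,L\}$. Put $\pi_l(k)=\mathrm P(\theta(k)=l)$, $\G_k=\sigma(\theta(0),\dots,\theta(k))$ and $\E_k=\E[\,\cdot\,|\G_k]$. Fix integers $N\ge d\ge1$. The coefficients depend on the time and the mode, and we write $A_k,B_k,Q_k,R_k,P_{N+1}$ for $A_{\theta(k)}(k)$, $B_{\theta(k)}(k)$, $Q_{\theta(k)}(k)$, $R_{\theta(k)}(k)$, $P_{\theta(N+1)}(N+1)$. The weights $Q_k$, $R_k$, $P_{N+1}$ are symmetric. The system is
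\begin{equation}\label{sys}
x_{k+1}=A_kx_k+B_kv_k,\qquad v_k=u(k-d),\qquad 0\le k\le N,
\end{equation}
with state $x_k\in\mathbb R^n$ and control $u(k)\in\mathbb R^m$. Thus $v_k$ is the input that arrives at time $k$. The initial values $x_0,v_0,\dots,v_{d-1}$ are given vectors, and the cost is
\begin{equation}\label{cost}
J_N=\E\Big[\sum_{k=0}^Nx_k'Q_kx_k+\sum_{k=d}^Nv_k'R_kv_k+x_{N+1}'P_{N+1}x_{N+1}\Big].
\end{equation}
A control is admissible if $u(t)$ is $\G_t$-measurable for $0\le t\le N-d$. Controls that agree almost surely are identified.

\medskip
\noindent\textbf{Problem 1}: Minimize \eqref{cost} subject to \eqref{sys} over the admissible controls.
\medskip

As in \cite{HLZ18}, the costate of a trajectory is defined by
\begin{equation}\label{costate}
\lambda_N=\E_N[P_{N+1}x_{N+1}],\qquad \lambda_{k-1}=\E_{k-1}[Q_kx_k+A_k'\lambda_k],\quad 1\le k\le N .
\end{equation}

\begin{remark}
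All random variables below take finitely many values, so integrability is automatic. For an admissible control, $x_{t+1}$ and all inputs $v_i$ with $i\le t+d$ are $\G_t$-measurable. The assumptions $Q_k\ge0$ and $R_k\ge0$ of \cite{HLZ18} will not be needed.
\end{remark}

\section{Optimal Control for MJLS with Input Delay}

\subsection{Preparations}

We first recall the coupled difference Riccati equation, whose unknowns are $W_t$, $T_t^0,\dots,T_t^{d-1}$ and $P_t$. Let $F_{k,i}=A_k\cdots A_i$ and $F_{k,k+1}=I$, and abbreviate
\begin{gather}
K_t^j=(T_t^j)'W_t^{-1},\qquad S_t=P_t-K_t^0T_t^0,\nonumber\\
\Gamma_k^j=B_k'S_kF_{k,k-j+1}-\sum_{s=1}^{j}K_{k-s}^sT_{k-s}^0F_{k-s,k-j+1},\qquad 0\le j\le d-1.\label{Gamma}
\end{gather}
For $d\le k\le N$ and $t=k-d$, the equation reads
\begin{align}
W_t&=\E_t\Big[R_k+B_k'S_kB_k-\sum_{s=1}^{d-1}K_{k-s}^sT_{k-s}^s\Big],\label{W}\\
T_t^0&=\E_t\big[\Gamma_k^{d-1}A_{t+1}\big],\label{T0}\\
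T_t^j&=\E_t\Big[\Gamma_k^{d-j}B_{t+j}-\sum_{s=d-j+1}^{d-1}K_{k-s}^sT_{k-s}^{s-d+j}\Big],\qquad 1\le j\le d-1,\label{Tj}
\end{align}
together with
\begin{equation}\label{P}
P_N=\E_N[P_{N+1}],\qquad P_{k-1}=\E_{k-1}[Q_k+A_k'S_kA_k],\quad 1\le k\le N.
\end{equation}
For $N-d<t\le N$ the terminal values are $T_t^0=\dots=T_t^{d-1}=0$. For these $t$ we put $W_t=I$, whose inverse only multiplies zero.

Once \eqref{Gamma} is written out, these are the equations of \cite[Section 3.2]{HLZ18}, where $S_t$ is denoted $P_{l_t}-P_{l_t}^0$. Indeed, by the Markov property $W_t$, $T_t^j$ and $P_t$ are functions of $\theta(t)$, and $\E_t$ is the sum over transition probabilities denoted there by $\Lambda$. We write $W_t=W_{\theta(t)}(t)$. The matrices $W_t$, $T_t^j$, $P_t$ are defined as soon as $W_r$ is invertible for all $r>t$, and $W_t$, $P_t$, $S_t$ are symmetric. An assertion $W_t>0$ includes the assertion that $W_t$ is defined.

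Put $T_t^d=W_t$, and $v_i=0$ for $i>N$. For any admissible control, define the \emph{partial sums} and their squares by
\begin{equation}\label{e}
e_t^j=T_t^0x_{t+1}+\sum_{i=1}^{j}T_t^iv_{t+i},\qquad q_t^j=(e_t^j)'W_t^{-1}e_t^j,\qquad 0\le j\le d.
\end{equation}
They are $\G_t$-measurable and involve no input later than $v_{t+j}$. The optimal feedback law will be $e_t^d=0$. The first lemma collects \eqref{T0} and \eqref{Tj} into one line.

\begin{lemma}\label{lem1}
Let $d\le k\le N$ and $t=k-d$, and suppose that $W_r>0$ for all $r>t$. Then, for every admissible control,
\begin{equation}\label{one}
e_t^{d-1}=\E_t\Big[B_k'S_kA_kx_k-\sum_{s=1}^{d-1}K_{k-s}^se_{k-s}^{s-1}\Big].
\end{equation}
\end{lemma}
\emph{Proof}. See Appendix A.
\medskip

For $d-1\le k\le N$, provided $W_r>0$ for all $r>k-d$, define the truncated cost
\begin{equation}\label{Jk}
J_k=\E\Big[\sum_{i=0}^kx_i'Q_ix_i+\sum_{i=d}^kv_i'R_iv_i+x_{k+1}'P_kx_{k+1}-\sum_{s=0}^{d-1}q_{k-s}^s\Big].
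\end{equation}
It depends on the control only through $v_d,\dots,v_k$, so $J_{d-1}$ is a constant. For $k=N$ it agrees with \eqref{cost}, by the terminal values.

\begin{lemma}[completion of the square]\label{lem2}
Under the hypotheses of Lemma \ref{lem1},
\begin{equation}\label{expand}
J_k=C_k+\E\big[2v_k'e_t^{d-1}+v_k'W_tv_k\big],
\end{equation}
where $C_k$ and $e_t^{d-1}$ do not depend on $v_k$. If also $W_t>0$, then
\begin{equation}\label{step}
J_k=J_{k-1}+\E[q_t^d].
\end{equation}
\end{lemma}
\emph{Proof}. See Appendix B.

\subsection{Solution to the optimal control}

The costate and the cost are expressed in \cite{HLZ18} through two further families of matrices. Suppose that all $W_t>0$, and put $\delta_t^0=B_t'S_t$. For $1\le j\le d-1$, put $\delta_N^j=0$ and
\begin{align}
\delta_t^j&=\E_t[\delta_{t+1}^{j-1}A_{t+1}]-K_t^jT_t^0, &&0\le t<N,\label{delta}\\
\alpha_k^{d-j}&=\delta_k^{d-j}-\sum_{s=1}^{j-1}K_{k-s}^{d-j+s}\alpha_k^{d-s}, &&d-1\le k\le N.\label{alpha}
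\end{align}
These are the transposes of the recursions in \cite{HLZ18}, where $\alpha_k^{d-j}$ is denoted $\alpha^{d-j}_{l_k,l_{k-j+1}}$. They give another expression for the partial sums.

\begin{proposition}\label{prop}
Suppose that all $W_t>0$. For every admissible control,
\begin{equation}\label{ealpha}
e_{k-j}^j=\E_{k-j}[\alpha_k^{d-j}x_{k+1}],\qquad d-1\le k\le N,\quad 1\le j\le d-1.
\end{equation}
\end{proposition}
\emph{Proof}. See Appendix C.

\begin{theorem}\label{thm}
Problem 1 has a unique optimal control if and only if $W_t>0$ almost surely for $0\le t\le N-d$, that is,
\begin{equation}\label{pos}
W_l(t)>0\qquad\text{for } 0\le t\le N-d \text{ and all } l\in\Theta\text{ with }\pi_l(t)>0.
\end{equation}
When this holds, the optimal control is
\begin{equation}\label{control}
u(t)=-W_t^{-1}T_t^0x_{t+1}-\sum_{j=1}^{d-1}W_t^{-1}T_t^ju(t-d+j),\qquad 0\le t\le N-d,
\end{equation}
its costate is
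\begin{align}
\lambda_k&=S_kx_{k+1}+\sum_{j=1}^{d-1}(\delta_k^j)'v_{k+j}, &&0\le k\le N,\label{lam1}\\
\lambda_k&=S_kx_{k+1}-\sum_{s=1}^{d-1}(\alpha_k^{d-s})'W_{k-s}^{-1}\E_{k-s}[\alpha_k^{d-s}x_{k+1}], &&d-1\le k\le N,\label{lam2}
\end{align}
and its cost is
\begin{equation}\label{Jstar}
J_N^*=\E\Big[\sum_{k=0}^{d-1}x_k'Q_kx_k+x_d'S_{d-1}x_d-x_d'\sum_{s=1}^{d-1}(\alpha_{d-1}^{d-s})'W_{d-1-s}^{-1}\E_{d-1-s}[\alpha_{d-1}^{d-s}x_d]\Big].
\end{equation}
\end{theorem}
\emph{Proof}. See Appendix D.

\begin{remark}
Formulas \eqref{control}, \eqref{lam2} and \eqref{Jstar} are those of \cite[Theorem 1]{HLZ18}, with the time index shifted. The range in \eqref{lam2} consists of all $k$ for which the formula involves no negative time. Formula \eqref{lam1} is an intermediate step, which also covers the earlier times.
\end{remark}

\begin{remark}
In \cite{HLZ18} positivity is asserted for every $l\in\Theta$. That condition always implies \eqref{pos}. The two coincide when all $\pi_l(t)>0$, which is implicit in \cite{HLZ18}, since the proof there conditions on each mode. Some such proviso is needed. Let the chain never move and start in mode $1$, let $B\equiv0$, and let $R$ be $1$ in mode $1$ and $0$ in mode $2$. Then $u=0$ is the unique optimal control, although $W_2(N-d)=0$. For an arbitrary transition matrix, positivity at every mode is equivalent to unique solvability from every starting time $t\le N-d$ and mode $l$. This follows by applying Theorem \ref{thm} to the chain restarted at $(t,l)$.
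\end{remark}

\section{Numerical Example}

The following example can be checked by hand. Take $n=m=1$, $d=2$, $N=3$, $A_k=1$, $Q_k=R_k=0$, $P_4=1$, $x_0=1$ and $u(-2)=u(-1)=0$. Let $B_k$ be $1$ in mode $1$ and $-1$ in mode $2$. The initial mode is uniform, and the chain keeps its mode with probability $(1+\rho)/2$, where $|\rho|\le1$. Thus $\E_k[B_{k+1}]=\rho B_k$. Equations \eqref{W}--\eqref{P} give
\[
\begin{array}{c|c|c|c}
t&W_t&T_t^0&T_t^1\\ \hline
1&1&\rho^2B_1&\rho\\
0&1-\rho^2&\rho^2(1-\rho^2)B_0&\rho(1-\rho^2)
\end{array}
\]
By Theorem \ref{thm}, the optimal control is unique exactly when $|\rho|<1$, and then
\[
u(0)=-\rho^2B_0,\qquad u(1)=-\rho^2B_1-\rho u(0),\qquad J_3^*=1-2\rho^4+\rho^6 .
\]
Direct expansion of $J_3=\E[(1+B_2u(0)+B_3u(1))^2]$ confirms this:
\[
J_3=1-2\rho^4+\rho^6+(1-\rho^2)\,\E\big[(u(0)+\rho^2B_0)^2\big]+\E\big[(u(1)+\rho^2B_1+\rho u(0))^2\big].
\]
Finally, $\alpha_1^1=\rho(1-\rho^2)B_1$, so \eqref{lam2} gives $\lambda_1=1-\rho^4-\rho^3(1-\rho^2)B_0B_1$. This equals $\E_1[x_4]$, as \eqref{costate} requires.

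\section{Conclusion}

The coupled Riccati equation of \cite{HLZ18} lists the coefficients of the truncated cost \eqref{Jk} as a quadratic function of its last input. Eliminating the inputs one at a time therefore proves the solvability criterion, at the modes of positive probability, and gives the controller. The formulas for the costate and the cost follow from Proposition \ref{prop}, which identifies the conditional expectations in them with partial sums of the feedback law.

\appendix

\section{Proof of Lemma \ref{lem1}}

\emph{Proof}. By \eqref{e}, the expression inside $\E_t$ in \eqref{one} is
\[
\Big(B_k'S_kA_kx_k-\sum_{s=1}^{d-1}K_{k-s}^sT_{k-s}^0x_{k-s+1}\Big)-\sum_{s=1}^{d-1}\sum_{i=1}^{s-1}K_{k-s}^sT_{k-s}^iv_{k-s+i}.
\]
In the parentheses, insert the solution of \eqref{sys},
\[
x_{r+1}=F_{r,t+1}x_{t+1}+\sum_{j=1}^{r-t}F_{r,t+j+1}B_{t+j}v_{t+j},\qquad t\le r<k.
\]
In the double sum, put $i=s-d+j$. By \eqref{Gamma}, the result is
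\[
\Gamma_k^{d-1}A_{t+1}x_{t+1}+\sum_{j=1}^{d-1}\Big(\Gamma_k^{d-j}B_{t+j}-\sum_{s=d-j+1}^{d-1}K_{k-s}^sT_{k-s}^{s-d+j}\Big)v_{t+j}.
\]
The vectors $x_{t+1}$ and $v_{t+j}$ are $\G_t$-measurable. So $\E_t$ of this expression is $e_t^{d-1}$, by \eqref{T0} and \eqref{Tj}. \hfill$\square$

\section{Proof of Lemma \ref{lem2}}

\emph{Proof}. In \eqref{Jk} we have $x_{k+1}'P_kx_{k+1}-q_k^0=x_{k+1}'S_kx_{k+1}$. Substituting $x_{k+1}=A_kx_k+B_kv_k$ and $e_{k-s}^s=e_{k-s}^{s-1}+T_{k-s}^sv_k$ gives
\begin{align*}
&x_k'Q_kx_k+v_k'R_kv_k+x_{k+1}'S_kx_{k+1}-\sum_{s=1}^{d-1}q_{k-s}^s\\
&\qquad=x_k'\big(Q_k+A_k'S_kA_k\big)x_k-\sum_{s=1}^{d-1}q_{k-s}^{s-1}
+2v_k'\Big(B_k'S_kA_kx_k-\sum_{s=1}^{d-1}K_{k-s}^se_{k-s}^{s-1}\Big)\\
&\qquad\qquad+v_k'\Big(R_k+B_k'S_kB_k-\sum_{s=1}^{d-1}K_{k-s}^sT_{k-s}^s\Big)v_k .
\end{align*}
Here $x_k$ is $\G_{k-1}$-measurable and $v_k$ is $\G_t$-measurable. Under the expectation, the three parentheses may therefore be replaced by $P_{k-1}$, $e_t^{d-1}$ and $W_t$, by \eqref{P}, \eqref{one} and \eqref{W}. This proves \eqref{expand} with
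\[
C_k=\E\Big[\sum_{i=0}^{k-1}x_i'Q_ix_i+\sum_{i=d}^{k-1}v_i'R_iv_i+x_k'P_{k-1}x_k-\sum_{s=1}^{d-1}q_{k-s}^{s-1}\Big].
\]
If $W_t>0$, then $C_k=J_{k-1}+\E[q_t^{d-1}]$ by \eqref{Jk}. Since $e_t^d=e_t^{d-1}+W_tv_k$, we also have $q_t^d=q_t^{d-1}+2v_k'e_t^{d-1}+v_k'W_tv_k$, and \eqref{step} follows. \hfill$\square$

\section{Proof of Proposition \ref{prop}}

\emph{Proof}. By \eqref{Gamma}, $\Gamma_p^0=\delta_p^0$ and $\Gamma_p^i=\Gamma_p^{i-1}A_{p-i+1}-K_{p-i}^iT_{p-i}^0$. Comparison with \eqref{delta} and the terminal values gives, by induction on $i\le d-1$,
\begin{equation}\label{dG}
\delta_{p-i}^i=\E_{p-i}[\Gamma_p^i]\quad(d\le p\le N),\qquad\qquad \delta_{p-i}^i=0\quad(N<p\le N+i).
\end{equation}

Fix $k$ and use induction on $j$. Put $t=k-j$ and $p=t+d$. If $p>N$, then $e_t^j=0$, and $\alpha_k^{d-j}=0$ because $\delta_k^{d-j},\dots,\delta_k^{d-1}$ vanish by \eqref{dG}. So let $p\le N$.

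Neither side of \eqref{ealpha} depends on the inputs after $v_k$, and we may set them to zero. Then $A_px_p=F_{p,k+1}x_{k+1}$ and
\[
e_r^i=T_r^0F_{r,k+1}x_{k+1}\quad(r\ge k),\qquad\qquad e_{k-s}^i=e_{k-s}^s\quad(i\ge s).
\]
Lemma \ref{lem1}, with $p$ in place of $k$, now reads
\[
e_t^j=\E_t\Big[\Gamma_p^{d-j}x_{k+1}-\sum_{s=1}^{j-1}K_{k-s}^{d-j+s}e_{k-s}^s\Big].
\]
By the tower property we may replace $\Gamma_p^{d-j}$ by $\E_k[\Gamma_p^{d-j}]=\delta_k^{d-j}$. By the induction hypothesis we may also replace $e_{k-s}^s$ by $\alpha_k^{d-s}x_{k+1}$, since its coefficient is $\G_{k-s}$-measurable and $k-s>t$. In view of \eqref{alpha}, this gives \eqref{ealpha}. \hfill$\square$

\section{Proof of Theorem \ref{thm}}

\emph{Proof}. (i) Necessity. Assume that $J_N$ has a unique minimizer. We descend from $k=N$ to $k=d$, writing $t=k-d$. The induction hypothesis is that $W_r>0$ for $r>t$ and that $J_k$ has a unique minimizer $(v_d,\dots,v_k)$.

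Let $\pi_l(t)>0$, $0\ne\xi\in\mathbb R^m$ and $h=\xi\,\mathbf 1_{\{\theta(t)=l\}}$. Replacing $v_k$ by $v_k+h$ or by $v_k-h$ strictly increases $J_k$. By \eqref{expand}, the two increments add up to
\[
2\,\E[h'W_th]=2\pi_l(t)\,\xi'W_l(t)\xi .
\]
Hence $W_t>0$, and \eqref{step} applies. Given the earlier inputs, its last term is zero for the admissible input $v_k=-W_t^{-1}e_t^{d-1}$ and positive for every other. So the minimizers of $J_{k-1}$ correspond bijectively to those of $J_k$, and the induction continues. This proves \eqref{pos}.

(ii) Sufficiency. Under \eqref{pos}, summing \eqref{step} gives
\[
J_N=J_{d-1}+\sum_{t=0}^{N-d}\E\big[(e_t^d)'W_t^{-1}e_t^d\big],
\]
and $J_{d-1}$ is a constant. The equations $e_t^d=0$ are \eqref{control}, and they determine exactly one admissible control, successively in $t$. It is therefore the unique optimal control, and $J_N^*=J_{d-1}$.

(iii) Costate. For the optimal control, $e_t^d=0$ for all $0\le t\le N$, since for $t>N-d$ this holds by convention. Let $\mu_k$ be the right side of \eqref{lam1}. Then $\mu_N=P_Nx_{N+1}=\lambda_N$, and for $0\le t<N$,
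\[
\mu_{t+1}=S_{t+1}A_{t+1}x_{t+1}+\sum_{j=1}^{d}(\delta_{t+1}^{j-1})'v_{t+j},
\]
where $x_{t+1}$ and the $v_{t+j}$ are $\G_t$-measurable. Also $\E_t[\delta_{t+1}^{d-1}A_{t+1}]=T_t^0$ by \eqref{dG} and \eqref{T0}, both sides being zero if $t>N-d$. With \eqref{P} and \eqref{delta}, this yields
\begin{align*}
\E_t[Q_{t+1}x_{t+1}+A_{t+1}'\mu_{t+1}]
&=P_tx_{t+1}+\sum_{j=1}^{d-1}(\delta_t^j+K_t^jT_t^0)'v_{t+j}+(T_t^0)'v_{t+d}\\
&=\mu_t+K_t^0e_t^d=\mu_t .
\end{align*}
So $\mu$ satisfies \eqref{costate}, which proves \eqref{lam1}.

Let $k\ge d-1$. Since $K_r^d=I$, \eqref{alpha} can be written as $\delta_k^j=\sum_{s=1}^{d-j}K_{k-s}^{s+j}\alpha_k^{d-s}$. Therefore
\begin{align*}
\sum_{j=1}^{d-1}(\delta_k^j)'v_{k+j}
&=\sum_{s=1}^{d-1}(\alpha_k^{d-s})'W_{k-s}^{-1}\sum_{j=1}^{d-s}T_{k-s}^{s+j}v_{k+j}\\
&=\sum_{s=1}^{d-1}(\alpha_k^{d-s})'W_{k-s}^{-1}\big(e_{k-s}^d-e_{k-s}^s\big).
\end{align*}
As $e_{k-s}^d=0$, \eqref{lam1} and \eqref{ealpha} give \eqref{lam2}.

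(iv) Cost. Take $k=d-1$ in \eqref{Jk}. We have $x_d'P_kx_d-q_k^0=x_d'S_kx_d$. For $1\le s\le d-1$, \eqref{ealpha} and the tower property give
\[
\E[q_{k-s}^s]=\E\big[x_d'(\alpha_k^{d-s})'W_{k-s}^{-1}\E_{k-s}[\alpha_k^{d-s}x_d]\big].
\]
Thus $J_N^*=J_{d-1}$ is \eqref{Jstar}. \hfill$\square$

\end{document}
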